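\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\Ls}{\mathcal{L}}
\newcommand{\cM}{\mathsf{M}^{(c)}}
\newcommand{\pM}{\mathsf{M}^{(p)}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{The Trade-off between Pools and Delay in Group Testing with Attacked Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server must identify $L$ unreliable workers among $n$. In each time-slot, every unreliable worker is attacked independently with probability $\alpha\le 1/2$, and the server learns which of $m$ fixed pools contain an attacked worker. When the pools are the parity checks of a coded computation, each pool costs one redundant worker. The known scheme uses $O(L\log(n)/\alpha)$ pools and $O(\log(n)/\alpha)$ time-slots. This work determines the smallest $m$, up to constant factors, as a function of the delay $Z$. The result holds for error probability $n^{-\beta}$, for $L\le n^{1-\varepsilon}$ and $\alpha L\ge n^{2\varepsilon}$, and for all delays from order $\log(n)/\alpha$ to $\exp(\alpha Ln^{-\varepsilon})$. The one exception is a gap of $(\log\log n)^2$ when $\alpha$ is close to $1/\log n$ and $Z$ is polylogarithmic. At the shortest order of delay, the answer is $\Theta(\alpha L\log(1/\alpha))$ for $\alpha\le(\log n)^{-1-\varepsilon}$, which is fewer pools than unreliable workers, and $\Theta(L\log n/(\log\log n)^2)$ for constant $\alpha$. Using much fewer than $\alpha L$ pools is possible, but the delay then grows exponentially in $\alpha L/m$. Under uniform noise, this exponential cost is shown to persist for every linear code, even if the server uses the values of the parity checks.
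\end{abstract}

\section{Introduction}
Coded distributed computing protects a large task by adding redundant workers, so that the correct answers satisfy a set of parity checks. Jain, Cardone and Mohajer~\cite{jain2023} (see also~\cite{jain2022}) studied a system in which $L$ of the $n$ workers are unreliable, and each of them returns a wrong answer in a given time-slot with probability $\alpha$. They viewed a parity check as a group test on the workers that it involves. Their scheme finds the unreliable workers within $O(\log(n)/\alpha)$ time-slots, using $O(L\log(n)/\alpha)$ tests. Each test is a new parity check, and so costs one redundant worker.

A parity check, however, can be evaluated again in every time-slot. The redundancy of the code is therefore the number of \emph{distinct pools}, and the question is how small this number can be for a given delay. Reusing a standard noiseless design~\cite{ajs2019} already brings it down to $O(L\log n)$. For $\alpha=1$ and $L\le n^{1-\varepsilon}$, a counting argument shows that this cannot be improved. For $\alpha<1$, the attacked set changes over time, and the same pools keep giving new information.

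Unreliable defective items are usually studied in the dilution model~\cite{atia2012,cheraghchi2011,arpino2021,cheng2023,jain2024}. There, the behavior of an item is redrawn for each test, and the cost is the number of tests. Fixed pools that are observed repeatedly appear in Boolean network tomography~\cite{thiran2007}, in the separation of OR mixtures~\cite{zheng2011}, and in the learning of noisy-OR networks~\cite{halpern2013}. These works show that joint statistics can identify more sources than there are sensors. For real-valued linear measurements, the same effect is described in~\cite{pal2015}. When each sample has a fresh measurement matrix, the number of samples needed grows quadratically with the ratio of support size to measurements~\cite{ramesh2021}. We are not aware of an earlier characterization of the optimal trade-off between the number of fixed Boolean pools and the number of observations.

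We make three contributions. (i)~We give designs and decoders that trade pools for delay. (ii)~We prove a converse for all designs and decoders. For $L\le n^{1-\varepsilon}$ and polynomially large $\alpha L$, the two match up to constants over a range of delays that extends to $\exp(\alpha Ln^{-\varepsilon})$, outside a narrow window of parameters (Theorem~\ref{thm:main} in Section~\ref{sec:gt}). (iii)~We bound the delay of a server that uses the values of the parity checks, under uniform noise (Theorem~\ref{thm:syn} in Section~\ref{sec:dist}). Table~\ref{tab} lists some consequences of Theorem~\ref{thm:main}.

The main new step is in the converse. An entropy bound alone shows that strong evidence about a worker is rare when pools are few. We show that it is \emph{exponentially} rare. To do so, we split a time-slot into independent lighter ones, as in the threshold argument of Bollob\'as and Thomason~\cite{bt1987}, and apply the entropy bound at all attack rates at once.

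\begin{table}[t]
\centering
\caption{Optimal number of pools for $L\le n^{1-\varepsilon}$ and $\alpha L\ge n^{2\varepsilon}$. Here $C$ is a large constant and $\zeta>0$ is fixed.}
\label{tab}
\begin{tabular}{lll}
\toprule
$\alpha$ & Delay $Z$ & Order of $m^\star(Z)$\\
\midrule
$\le(\log n)^{-1-\varepsilon}$ & $C\log(n)/\alpha$ & $\alpha L\log(1/\alpha)$\\
 & $\log(n)/\alpha^{3/2}$ to $\log(n)/\alpha^{2}$ & $\alpha L$\\
 & $n^{\zeta}\log(n)/\alpha^{2}$ & $\alpha L/\log n$\\
\midrule
constant & $C\log n$ & $L\log n/(\log\log n)^2$\\
 & $\exp(\sqrt{\log n})$ & $L$\\
 & $n^{\zeta}$ & $L/\log n$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. Logarithms are natural, $h$ is the binary entropy function, and $\KL$ is the Kullback--Leibler divergence. The entrywise OR of binary vectors is denoted by $\vee$. We often use $1-\alpha\ge e^{-2\alpha}$, which holds for $\alpha\le1/2$.

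\section{System Model}\label{sec:model}
We use the attack model of~\cite{jain2023}. An unknown set $\Ls\subseteq[n]$ of $L$ workers is unreliable. In time-slot $t$, each member of $\Ls$ is attacked with probability $\alpha\in(0,1/2]$, independently across workers and time-slots. The set of attacked workers is $\Ls_t$.

The server chooses a contact matrix $\cM\in\{0,1\}^{m\times n}$, possibly at random, and keeps it for all time-slots. Its rows are the \emph{pools}, and its $w$th column is $\bc_w$. In time-slot $t\in[Z]$, the server observes
\begin{equation}
\by_t=\bigvee\nolimits_{w\in\Ls_t}\bc_w .
\end{equation}
It then estimates $\Ls$ from $\cM$ and $\by_1,\dots,\by_Z$. A scheme that tests only some pools in each time-slot, such as that of~\cite{jain2023}, is a special case.

Fix $\beta>0$. We let $m^\star(Z)$ be the smallest $m$ for which some scheme has error probability at most $n^{-\beta}$ for every a-priori fixed $\Ls$ of size $L$. The design may depend on $(n,L,\alpha,Z)$. Since an unreliable worker may never be attacked, $Z$ must be at least of order $\log(n)/\alpha$. We define
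\begin{equation}\label{eq:params}
\begin{aligned}
K&=\alpha L, & b&=\log(1/\alpha), & \xi&=\alpha\log n,\\
G&=\log\frac{\alpha Z}{\log n}, & \Gamma&=G+\log(2+\xi). &&
\end{aligned}
\end{equation}
Thus $K$ is the expected number of attacked workers in a time-slot, and $G$ measures how much longer than necessary the server is willing to wait.

\section{Group Testing with Fixed Pools}\label{sec:gt}
There are two obstacles to using few pools. First, when $m$ is small compared with $K$, the outcome of a typical time-slot says little about any one worker. Second, the pools are never redrawn, so a worker that shares its pools with many unreliable workers does so forever. Our schemes handle the first by waiting for rare informative time-slots, and the second by giving each worker several independent groups.

\noindent\textbf{Probabilistic construction for $\cM$:} \textit{The parameters are $(D,\lambda,\rho)$. There are $D$ layers, each with $P=\lceil 8K/\lambda\rceil$ groups. In each layer, every worker receives a group and a label in $\{0,1\}^\rho$, uniformly and independently. If $\rho=0$, each group is a single pool. If $\rho\ge1$, each group has $2\rho$ pools, one for each position and bit value, and a worker joins the $\rho$ pools that agree with its label. Hence $m=DP\max\{1,2\rho\}$.}

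For $\rho=0$ this is a Bloom filter~\cite{bloom1970}. Encoding a label together with its complement is the singleton test of~\cite{saffron2019}.

\noindent\textbf{The matching decoder:} \textit{A time-slot is \emph{quiet} for $w$ if every positive pool in the $D$ groups of $w$ contains $w$. It is a \emph{match} if, in addition, all pools that contain $w$ are positive. Worker $w$ is marked as unreliable if its number of matches is at least $\alpha/2$ times its number of quiet time-slots.}

\noindent\textbf{The moment decoder} (for $\rho=0$, with a parameter $d$)\textbf{:} \textit{For $I\subseteq[D]$, let $\hat p_I$ be the fraction of time-slots in which the pools of $w$ in the layers $I$ are all negative. Choose a set $J$ of size $d$ that maximizes $\hat p_J$. Worker $w$ is marked as unreliable if}
\begin{equation}\label{eq:moment}
\frac{1}{\log(1-\alpha)}\sum_{\varnothing\ne I\subseteq J}(-1)^{|I|+1}\log\hat p_I\ge\frac12 .
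\end{equation}
The use of probabilities of negative outcomes follows~\cite{thiran2007,halpern2013}. The next theorem shows that these schemes are order-optimal.

\begin{theorem}\label{thm:main}
Fix $\beta>0$ and $\varepsilon\in(0,1)$. There are constants $c,C,C_0>0$, depending only on $(\beta,\varepsilon)$, such that the following holds for all large $n$. Let $L\le n^{1-\varepsilon}$, $\alpha\le1/2$ and $C_0\le G\le Kn^{-\varepsilon}$. Define
\begin{equation}\label{eq:Phi}
\Phi=K\left(\varphi+\frac{\xi}{\Gamma^2}\right),\quad
\varphi=\begin{cases} b/G & \text{if } G\le b,\\ 1/(1+G-b) & \text{if } G>b.\end{cases}
\end{equation}
Then
\[
c\,\Phi\le m^\star(Z)\le C\,\Phi,
\]
with one exception. If $(\log n)^{-1-\varepsilon}<\alpha<(\log n)^{-1+\varepsilon}$ and also $G<3\log\log n$, the upper bound is $C(\log\log n)^2\,\Phi$. The schemes work for every $\Ls$ of size at most $L$, and decode in time $nZ(\log n)^{O(1)}$.
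\end{theorem}

\begin{rem}
The three parts of~\eqref{eq:Phi} have different causes. For $G\le b$, the server waits for time-slots that single out one worker, and the delay is $(\log(n)/\alpha)\,\alpha^{-\Theta(K/m)}$. For $G>b$, it is cheaper to accumulate weak statistical evidence, and the delay is $(\log(n)/\alpha^2)\,e^{\Theta(K/m)}$ once $K/m$ is large. These two descriptions apply when $\xi\le1$, up to constant factors. The term $\xi/\Gamma^2$ is the price of protecting the unluckiest worker from crowded pools, and it matters only when $\xi>1$.
\end{rem}

\begin{rem}
The constants are not optimized, and $C_0\ge1$ throughout. The theorem does not cover $\alpha L=n^{o(1)}$, or delays so long that $K/G=n^{o(1)}$. It concerns the number of pools; the number of test evaluations is $mZ$.
\end{rem}

The upper bound rests on the following proposition, which is proved in Appendix~\ref{app:ach}.

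\begin{prop}\label{prop:ach}
Under the assumptions of Theorem~\ref{thm:main}, the following numbers of pools suffice, where $C_1$ depends only on $(\beta,\varepsilon)$:
\begin{itemize}
\item[(a)] $O(Kb/\min\{G,b\})$, if $\alpha\le(\log n)^{-1-\varepsilon}$;
\item[(b)] $O\big((K/\lambda)(\xi/\lambda+be^{2\lambda})\big)$, for any $\lambda\in[2,\log\log n]$;
\item[(c)] $O\big((K/g)(1+\xi/g)\big)$, if $g:=G-b\ge C_1$.
\end{itemize}
\end{prop}

For the converse, fix $\cM$, $\Ls$ and $w\in\Ls$. Let $Q_1$ and $Q_0$ be the laws of $\by_t$ given that $w$ is attacked and not attacked, respectively. Then $Q_0$ is also the law of $\by_t$ when the unreliable set is $\Ls\setminus\{w\}$. The evidence about $w$ in one time-slot is measured by
\begin{equation}\label{eq:Delta}
\Delta_w=\KL\big(Q_0\,\|\,(1-\alpha)Q_0+\alpha Q_1\big).
\end{equation}
The next three statements are proved in Appendices~\ref{app:change}, \ref{app:div} and~\ref{app:mask}.

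\begin{lemma}\label{lem:change}
Let $L\le n/2$. Let $\Ls$ be a uniform set of size $L$, and let $w$ be uniform in $\Ls$. Suppose that $\Pb(\Delta_w\le\bar\Delta)\ge\pi$ for every contact matrix with $m$ rows. Then every scheme with $m$ pools and delay $Z$ has error probability at least $\frac14(\pi-\frac2n)e^{-2Z\bar\Delta}$ for some $\Ls$ of size $L$.
\end{lemma}

\begin{prop}\label{prop:div}
Let $x=K/m$. There are absolute constants $c_2,C_2,x_0>0$ such that, for every $\cM$ and every $\Ls$ of size $L$, at least half of the workers $w\in\Ls$ satisfy
\[
\Delta_w\le\begin{cases} C_2\,\alpha\, e^{-c_2bx} & \text{if } x<x_0,\\ C_2\,\alpha^2 e^{-c_2x} & \text{if } x\ge x_0.\end{cases}
\]
\end{prop}

\begin{prop}\label{prop:mask}
Fix $\kappa\in(0,1/4096]$. Under the assumptions of Theorem~\ref{thm:main}, suppose that $\xi\ge\Gamma$ and $m\le\kappa K\xi/\Gamma^2$. Let $(\Ls,w)$ be as in Lemma~\ref{lem:change}. Then, for large $n$ and every $\cM$,
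\[
\Pb(Z\Delta_w\le512\kappa\log n)\ge n^{-1024\kappa}/5 .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\varphi\ge1/(2G)$, since $G\ge1$ and $b\ge\log2$.

\emph{Upper bound.} Suppose first that $\alpha\le(\log n)^{-1-\varepsilon}$, so that $\xi\le1$. We use Proposition~\ref{prop:ach}(c) if $G\ge b+C_1$, and Proposition~\ref{prop:ach}(a) otherwise. Both give $O(K\varphi)$ pools.

Now suppose that $\alpha>(\log n)^{-1-\varepsilon}$, so that $b<2\log\log n$. If $G\ge3\log\log n$, then $g\ge G/3$ and $\Gamma\le2G$, and part~(c) gives $O(K/G+K\xi/G^2)=O(\Phi)$.

It remains to treat $G<3\log\log n$. If $\xi\ge(\log n)^\varepsilon$, then $\Gamma=O(\log\xi)$ and $b=O(\log\xi)$. Part~(b) with $\lambda=\frac14\log\xi$ gives $O(K\xi/(\log\xi)^2)=O(\Phi)$. Otherwise we are in the exceptional window, where $G,\Gamma,b=O(\log\log n)$. Part~(b) with $\lambda=2$ then gives $O(K(\xi+b))=O((\log\log n)^2\Phi)$.

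\emph{Lower bound.} Consider a scheme with error probability at most $n^{-\beta}$. Let $\bar\Delta$ be the bound in Proposition~\ref{prop:div}. Lemma~\ref{lem:change} with $\pi=1/2$ gives $Z\bar\Delta\ge(\beta/4)\log n$ for large $n$. Since $\alpha Z=e^G\log n$, there is a constant $C'>0$ such that one of the following holds:
\begin{align}
x<x_0\quad&\text{and}\quad c_2bx\le G+C',\label{eq:case1}\\
x\ge x_0\quad&\text{and}\quad c_2x\le G-b+C'.\label{eq:case2}
\end{align}
If $G>b$, both give $x=O(1+G-b)$. If $G\le b$, then~\eqref{eq:case1} gives $x=O(G/b)$. In the same range, \eqref{eq:case2} gives $x=O(1)$ and $b\le G+C'=O(G)$, so again $x=O(G/b)$. In all cases,
\begin{equation}\label{eq:lb1}
m=K/x=\Omega(K\varphi).
\end{equation}

If $\xi<\Gamma$, then $\xi/\Gamma^2\le1/G\le2\varphi$, and~\eqref{eq:lb1} is the claim. Otherwise, let $\kappa=\min\{\beta,1\}/4096$ and suppose that $m\le\kappa K\xi/\Gamma^2$. By Proposition~\ref{prop:mask} and Lemma~\ref{lem:change}, the error probability is at least
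\[
\tfrac14\left(\tfrac15n^{-1024\kappa}-\tfrac2n\right)n^{-1024\kappa}\ge\tfrac1{40}n^{-\beta/2}
\]
for large $n$, which is a contradiction. Hence $m>\kappa K\xi/\Gamma^2$. Together with~\eqref{eq:lb1}, this proves Theorem~\ref{thm:main}.
\end{proof}

\section{Distributed Scheme}\label{sec:dist}
We now return to the matrix-vector products of~\cite{jain2023}. The matrix is encoded into $n$ blocks by a linear code over a finite field $\F$, and each worker returns a vector in $\F^s$. An attacked worker $w$ adds a noise vector $\mathbf z_t^{(w)}\in\F^s$. Let the parity-check matrix be $\pM\in\F^{m\times n}$, with columns $\mathbf h_w$. The code has at most $m$ redundant workers, and the syndrome in time-slot $t$ is
\begin{equation}\label{eq:syn}
\sum\nolimits_{w\in\Ls_t}\mathbf h_w\,(\mathbf z_t^{(w)})^{T}\in\F^{m\times s}.
\end{equation}

\subsection{From Pools to Parity Checks}
As in~\cite{jain2023}, obtain $\pM$ by replacing each $1$ of $\cM$ with an independent uniform element of $\F\setminus\{0\}$. Assume that the noise vectors are nonzero and independent of these elements. A check with no attacked worker is satisfied. A check with an attacked worker is satisfied with probability at most $1/(|\F|-1)$, as one sees by fixing all of its coefficients except that of one attacked worker. Hence each scheme of Theorem~\ref{thm:main} identifies $\Ls$ with at most $m$ redundant workers, and with error probability at most $n^{-\beta}+mZ/(|\F|-1)$.

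This statement concerns identification only. The reconstruction step of~\cite{jain2023} treats all unreliable workers as erasures, so it still requires $m\ge L$.

\subsection{Using the Values of the Parity Checks}
The syndrome~\eqref{eq:syn} contains more than the test results. Over a large field, two checks can locate a single error in a group, which is the idea behind invertible Bloom lookup tables~\cite{iblt2011}. The next theorem shows that this removes the factor $b$ and the extra factor $1/\alpha$ in the delay, but that no linear code avoids the exponential cost of having $m\ll K$.

Assume that the noise vectors are independent and uniform on $\F^s$. Let $Z^\star(m)$ be the smallest delay with which $\Ls$ can be identified from the syndromes, with error probability at most $n^{-\beta}$ for every fixed $\Ls$ of size $L$. The minimum is over all decoders and all, possibly random, matrices $\pM$ with $m$ rows. The model excludes side information about the data, such as that used by Freivalds' check~\cite{freivalds1979}.

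\begin{theorem}\label{thm:syn}
Fix $\beta>0$. There are constants $c,C>0$, depending only on $\beta$, such that the following holds for large $n$, $L\le n/2$ and $\alpha\le1/2$. For every finite field $\F$ and every $s$,
\[
Z^\star(m)\ge c\,\frac{\log n}{\alpha}\exp\left(\frac{\alpha L}{4em}\right).
\]
If $m\ge2$, $|\F|\ge n$ and $1/n\le\alpha\le1/\log n$, then
\[
Z^\star(m)\le C\,\frac{\log n}{\alpha}\exp\left(\frac{C\alpha L}{m}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:syn}. In particular, under the assumptions of the upper bound, two redundant workers are enough to identify $\Ls$, given enough time.

\appendices

\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}
We use Finner's inequality~\cite{finner1992} in the following form. If events $E_1,\dots,E_D$ are determined by independent random variables, and each variable affects at most $d$ of the events, then
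\begin{equation}\label{eq:finner}
\Pb(E_1\cap\dots\cap E_D)\le\prod\nolimits_i\Pb(E_i)^{1/d}.
\end{equation}

Fix $\Ls$ with $|\Ls|\le L$, and set $d=\lceil4(\beta+3)/\varepsilon\rceil$. In all three parts we will have $2\le\lambda\le\max\{G,\log\log n\}$ and $D=(\log n)^{O(1)}$. Since $K\ge Gn^\varepsilon$, it follows that $n^{\varepsilon/2}\le P\le9K/\lambda$ and $D\le n^{\varepsilon/4}$ for large $n$. The bound on the decoding time also follows. We call an event \emph{likely} if it fails with probability at most $n^{-\beta-1}$. Each part uses a bounded number of likely events.

\noindent\textbf{Two properties of the design.} The following event is likely, since it fails with probability at most $n^2(D/P)^d$:
\begin{itemize}
\item[(P1)] for every $w\in[n]$, each $v\in\Ls\setminus\{w\}$ is in the group of $w$ in fewer than $d$ layers.
\end{itemize}
Let $\mu=\lambda/\alpha\ge4$. Call a layer \emph{light} for $w$ if the group of $w$ contains at most $\mu$ workers of $\Ls\setminus\{w\}$. This count is binomial with mean at most $\mu/8$. So a layer fails to be light with probability at most $(e/8)^\mu\le e^{-\mu}$, independently across layers. At least half of the layers fail with probability at most $2^De^{-\mu D/2}\le e^{-\mu D/4}$. Therefore, if $D\ge4(\beta+2)\xi/\lambda$, the following event is likely:
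\begin{itemize}
\item[(P2)] every $w\in[n]$ has at least $D/2$ light layers.
\end{itemize}

\noindent\textbf{The matching decoder.} Fix a design that satisfies (P1). A time-slot is quiet for $w$ exactly when no attacked worker has the group of $w$ and a different label in some layer. This event says that certain workers other than $w$ are not attacked. Conditioned on it, the remaining workers are attacked independently with probability $\alpha$.

If $w\in\Ls$, a quiet time-slot is thus a match with probability at least $\alpha$. If $w\notin\Ls$, let $N_i$ be the number of unreliable workers with the group and label of $w$ in layer $i$. A match requires one of them to be attacked, for each $i$. By (P1) and~\eqref{eq:finner}, its conditional probability is at most
\begin{equation}\label{eq:false}
\prod\nolimits_{i=1}^D\big(1-(1-\alpha)^{N_i}\big)^{1/d}.
\end{equation}

Suppose that a time-slot is quiet with probability at least $e^{-G/2}$ for every $w$, and that~\eqref{eq:false} is at most $\alpha/4$ for every $w\notin\Ls$. By the Chernoff bound, $w$ has at least $Ze^{-G/2}/2$ quiet time-slots, except with probability $\exp(-Ze^{-G/2}/8)$. Given $Z'$ quiet time-slots, it is misclassified with probability at most $\exp(-\alpha Z'/12)$. The error probability for $w$ is therefore at most $2n^{-e^{G/2}/24}$. If $C_0$ is large, it is likely that all workers are classified correctly. We verify the two suppositions in parts (a) and~(b).

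\noindent\textbf{Part (a).} Take $D=\lceil4d/\varepsilon\rceil$ and $\lambda=\min\{G,b\}/(4D)$. We have $\lambda\ge2$ if $C_0\ge8D$ and $n$ is large. Let $\rho\ge1$ be minimal with $2^\rho P\ge L$. Since $L/P\le b/\alpha$, we have $\rho=O(b)$, which gives the claimed number of pools.

Here $\mu\ge2(\log n)^{1+\varepsilon}$, so it is likely that all layers are light for all workers. A time-slot is then quiet with probability at least $(1-\alpha)^{D\mu}\ge e^{-2D\lambda}\ge e^{-G/2}$. Each $N_i$ is binomial with mean at most $1$, so it is likely that $N_i\le\log n$ for all $w$ and $i$. Since $\alpha\log n\le\alpha^{\varepsilon/2}$, the product~\eqref{eq:false} is at most $\alpha^{\varepsilon D/(2d)}\le\alpha^2\le\alpha/4$.

\noindent\textbf{Part (b).} Take $\rho=0$ and $D=\lceil4(\beta+2)\xi/\lambda+6dbe^{2\lambda}\rceil$. Every time-slot is quiet. In a light layer, $(1-\alpha)^{N_i}\ge e^{-2\lambda}$. By (P2), the product~\eqref{eq:false} is at most
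\[
\exp\big(-e^{-2\lambda}D/(2d)\big)\le\alpha^3\le\alpha/4 .
\]

\noindent\textbf{Part (c).} Take $\rho=0$, $\lambda=g/(8d)$ and $D=2d+\lceil4(\beta+2)\xi/\lambda\rceil$, with $C_1\ge16d$. We use the moment decoder. Fix a design that satisfies (P1) and (P2), and a worker $w$.

For $I\subseteq[D]$, let $u_I$ be the number of unreliable workers in the union of the pools of $w$ in the layers $I$. Then $\hat p_I$ has mean $p_I=(1-\alpha)^{u_I}$. For $|J|=d$, inclusion--exclusion shows that $\sum_{\varnothing\ne I\subseteq J}(-1)^{|I|+1}u_I$ counts the unreliable workers that lie in all $d$ pools. By (P1), this is $1$ if $w\in\Ls$ and $0$ otherwise. By (P2), some $J$ of size $d$ has
\[
p_J\ge(1-\alpha)^{d\mu+1}\ge e^{-g/4}/2\ge p_0:=e^{-g/2}.
\]

Let $\eta=\alpha2^{-d-3}$. By the Chernoff bound,
\begin{equation}\label{eq:conc}
|\hat p_I-p_I|\le\eta\max\{p_I,p_0/4\},
\end{equation}
except with probability $2\exp(-\eta^2Zp_0/12)$. Since $\alpha^2Z=e^g\log n$, this is at most $n^{-\beta-3}$ when $C_1$ is large. There are at most $n^2$ pairs $(w,I)$ with $|I|\le d$, so it is likely that~\eqref{eq:conc} holds for all of them.

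The set $J$ chosen by the decoder then has $\hat p_J\ge(1-\eta)p_0$, which forces $p_J\ge p_0/4$. Every $I\subseteq J$ has $p_I\ge p_J$, and so $|\log\hat p_I-\log p_I|\le2\eta$. Thus the left side of~\eqref{eq:moment} is within $2^{d+1}\eta/\alpha=1/4$ of the indicator of $w\in\Ls$. This proves Proposition~\ref{prop:ach}.

\section{Proof of Lemma~\ref{lem:change}}\label{app:change}
Fix the contact matrix and let $\Ls'=\Ls\setminus\{w\}$. Let $u$ be the probability that the decoder does not output $\Ls$ when the outcomes are generated by $\Ls'$. Let $v$ be the same probability when they are generated by $\Ls$, that is, the error probability for $\Ls$.

For each $\Ls'$, at most one choice of $w$ has $u<1/2$. Given $\Ls'$, the worker $w$ is uniform on $n-L+1$ values, so $\Pb(u<1/2)\le2/n$. When $u\ge1/2$, data processing gives
\[
Z\Delta_w\ge u\log(1/v)-\log2\ge\tfrac12\log(1/v)-\log 2,
\]
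so that $v\ge\frac14e^{-2Z\Delta_w}$. Averaging over $(\Ls,w)$ and over the contact matrix proves the lemma.

\section{Proof of Proposition~\ref{prop:div}}\label{app:div}
Fix $\cM$ and $\Ls$. For an integer $\ell\ge1$, let $\alpha_\ell=1-(1-\alpha)^{1/\ell}$, so that $\alpha/\ell\le\alpha_\ell\le\alpha$. An attacked set at rate $\alpha$ has the law of the union of $\ell$ independent attacked sets at rate $\alpha_\ell$.

\subsection{Bounding the Divergence}
Say that a set $A$ \emph{hides} $w$ if every pool that contains $w$ meets $A$. Let $\tau_w$ be the probability that $\Ls_t\setminus\{w\}$ does not hide $w$. An attack on a hidden worker does not change the outcome, so $\|Q_1-Q_0\|_1\le2\tau_w$.

Let $R=Q_1/Q_0\in[0,\infty]$ and $u=\alpha(R-1)\ge-1/2$. Since $\E_{Q_0}[u]=-\alpha Q_1(R=\infty)$, we have
\[
\Delta_w=\E_{Q_0}[u-\log(1+u)]+\alpha Q_1(R=\infty).
\]
For $u\ge-1/2$, we have $u-\log(1+u)\le\min\{|u|,u^2\}$. Using $|u|$ everywhere gives
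\begin{equation}\label{eq:tv}
\Delta_w\le2\alpha\tau_w .
\end{equation}
For $\Lambda\ge1$, we may instead use $u^2\le\alpha^2\Lambda|R-1|$ on $\{R\le\Lambda\}$ and the minimum elsewhere. This gives
\begin{equation}\label{eq:split}
\Delta_w\le2\alpha^2\Lambda\tau_w+\alpha\,\E_{Q_1}\big[\min\{1,\alpha R\}\,;\,R>\Lambda\big].
\end{equation}

\subsection{Most Workers Are Usually Hidden}
\begin{lemma}\label{lem:hide}
At least $3L/4$ workers $w\in\Ls$ have $\tau_w\le e^{1-x/(4e)}$.
\end{lemma}
\begin{proof}
Let $\ell=\lfloor x/(4e)\rfloor$. The claim is trivial if $\ell=0$. Otherwise, let $\tau'_w$ be the analogue of $\tau_w$ at rate $\alpha_\ell$. In any set $A$, at most $m$ members $w$ are not hidden by $A\setminus\{w\}$, because each of them is the only member of $A$ in some pool. Taking expectations gives $\alpha_\ell\sum_w\tau'_w\le m$. So at most $em\ell/\alpha\le L/4$ workers have $\tau'_w>1/e$. If a union of sets does not hide $w$, then none of the sets does. Hence the other workers have $\tau_w\le(\tau'_w)^\ell\le e^{-\ell}$.
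\end{proof}

\subsection{Strong Evidence Is Exponentially Rare}
Let $C_h=\sup_{a>0}\sum_{j\in\mathbb Z}h(e^{-a2^j})$. This is finite, since $h(e^{-a})=O(\min\{\sqrt a,1/a\})$. Set $\gamma=8eC_h$ and
\[
\sigma_\ell=6+\gamma\ell/x,\qquad\Lambda_\ell=2\ell\,e^{\sigma_\ell}.
\]
Call $\ell$ \emph{admissible} if $\ell\in\{1,2,4,\dots\}$ and $\sigma_\ell\le b$.

\begin{lemma}\label{lem:tail}
At least $3L/4$ workers $w\in\Ls$ satisfy $Q_1(R>\Lambda_\ell)<2e^{-\ell}$ for all admissible $\ell$ simultaneously.
\end{lemma}
\begin{proof}
Suppose that $w$ violates the bound for an admissible $\ell$. Let $\mathcal E=\{R>\Lambda_\ell\}$ and $q=Q_1(\mathcal E)\ge2e^{-\ell}$. Then $Q_0(\mathcal E)\le q/\Lambda_\ell$. We turn $\mathcal E$ into a test that works with constant probability at the lower rate $\alpha_\ell$.

Let $U_1,\dots,U_\ell$ be independent outcomes generated by $\Ls\setminus\{w\}$ at rate $\alpha_\ell$. Their OR has law $Q_0$, and its OR with $\bc_w$ has law $Q_1$. Let $Q'_0$ and $Q'_1$ be the laws of $U_1$ and $U_1\vee\bc_w$. Define
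\[
f(\by)=\Pb(\by\vee U_2\vee\dots\vee U_\ell\in\mathcal E),\quad
\mathcal G=\Big\{\by:f(\by)\ge\frac q{2\ell}\Big\}.
\]
Since $\E f(U_1)=Q_0(\mathcal E)$, Markov's inequality gives
\begin{equation}\label{eq:G0}
Q'_0(\mathcal G)\le2\ell/\Lambda_\ell=e^{-\sigma_\ell}.
\end{equation}
For each $j$, conditioning on $U_j$ shows that
\[
\Pb(\bc_w\vee U_1\vee\dots\vee U_\ell\in\mathcal E,\ \bc_w\vee U_j\notin\mathcal G)\le\frac q{2\ell}.
\]
So with probability at least $q/2$, we have $\bc_w\vee U_j\in\mathcal G$ for all $j$. These $\ell$ events are independent, and therefore
\begin{equation}\label{eq:G1}
Q'_1(\mathcal G)\ge(q/2)^{1/\ell}\ge1/e .
\end{equation}

Let $Y_\ell$ be the outcome generated by all of $\Ls$ at rate $\alpha_\ell$. Let $Q'$ be its law, and let $A_w$ indicate that $w$ is attacked. By~\eqref{eq:G0} and admissibility, $Q'(\mathcal G)\le e^{-\sigma_\ell}+\alpha\le2e^{-\sigma_\ell}$. Using~\eqref{eq:G1}, data processing and $\sigma_\ell\ge6$, we get
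\begin{align*}
I(A_w;Y_\ell)&\ge\alpha_\ell\,\KL(Q'_1\|Q')
\ge\alpha_\ell\left(\frac{\sigma_\ell-\log2}{e}-\log2\right)\\
&\ge\frac{\alpha}{\ell}\cdot\frac{\sigma_\ell}{2e}\ge\frac{\gamma m}{2eL}.
\end{align*}

The $A_w$ are independent, so $\sum_wI(A_w;Y_\ell)\le H(Y_\ell)$. If pool $i$ contains $N$ unreliable workers, its outcome at rate $\alpha_\ell$ has entropy $h((1-\alpha)^{N/\ell})$. Summed over all powers of two $\ell$, this is at most $C_h$. Hence $\sum_\ell H(Y_\ell)\le C_hm$. The number of violating pairs $(w,\ell)$ is therefore at most $2eC_hL/\gamma=L/4$.
\end{proof}

\subsection{Combining the Bounds}
At least $L/2$ workers satisfy both lemmas. Fix such a worker $w$, and let $x_0=4\gamma$. The implied constants below are absolute.

\emph{Case $x\ge4\gamma$.} If $b<7$, then $\alpha\le e^7\alpha^2$, and the claim follows from~\eqref{eq:tv} and Lemma~\ref{lem:hide}. Otherwise, let $\ell_0$ be the largest power of two not exceeding $x/\gamma$. It is admissible, and $\Lambda_{\ell_0}=O(x)$. Let $\ell_1$ be the largest admissible value.

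Split the range $R>\Lambda_{\ell_0}$ at the points $\Lambda_\ell$, for $\ell=\ell_0,2\ell_0,\dots,\ell_1$. On the piece that starts at $\Lambda_\ell$, we have $\min\{1,\alpha R\}\le\alpha\Lambda_{2\ell}$. For the last piece, this holds because $\sigma_{2\ell_1}>b$. Moreover, $\Lambda_{2\ell}\le4e^6\ell e^{\ell/2}$, since $x\ge4\gamma$. By~\eqref{eq:split} and the two lemmas,
\begin{align*}
\Delta_w&=O\Big(\alpha^2xe^{-x/(4e)}+\alpha^2\sum\nolimits_{\ell\ge\ell_0}\ell e^{-\ell/2}\Big)\\
&=O\big(\alpha^2xe^{-x/(4e)}+\alpha^2e^{-x/(8\gamma)}\big),
\end{align*}
which is the claimed bound.

\emph{Case $x<4\gamma$.} If $b<7$ or $bx<16\gamma$, then $bx=O(1)$, and~\eqref{eq:tv} suffices. Otherwise, let $\ell$ be the largest power of two not exceeding $bx/(16\gamma)$. Then $\ell\le b/4$ and $\sigma_\ell\le6+b/16\le b$, so $\ell$ is admissible. By~\eqref{eq:split} with $\Lambda=\Lambda_\ell$,
\[
\Delta_w\le2\alpha^2\Lambda_\ell+2\alpha e^{-\ell}
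=O\big(\alpha be^{-15b/16}+\alpha e^{-bx/(32\gamma)}\big).
\]
Since $bx/(32\gamma)\le b/8$, this is $O(\alpha e^{-bx/(32\gamma)})$. This proves Proposition~\ref{prop:div}.

\section{Proof of Proposition~\ref{prop:mask}}\label{app:mask}
We show that, with polynomially small probability, all pools of $w$ are crowded with other unreliable workers. This extends the argument for disguised items in~\cite{aldridge2019}. It uses Harris' inequality~\cite{harris1960}: increasing events of independent binary variables are positively correlated.

Generate $(\Ls,w)$ as follows. Pick $w$ uniformly, and put each other worker in a set $S$ independently with probability $p=L/(2n)$. If $|S|<L$, complete $S\cup\{w\}$ uniformly to a set $\Ls$ of size $L$. Otherwise, which has probability at most $e^{-L/6}$, let $\Ls$ be a uniform set of size $L$ that contains $w$. By symmetry, $(\Ls,w)$ has the required law.

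Let $\nu=\lceil2\Gamma/\alpha\rceil$, so that $4\le\nu\le4\Gamma/\alpha\le4\log n$. Call a pool \emph{tiny} if it has at most $2\nu$ members. Since $m\le L\log n$, only $O(L\log^2n)=o(n)$ workers belong to a tiny pool.

Let $i$ be any other pool. Denote its size by $n_i$, let $a_i=pn_i$, and set
\[
\nu_i=\begin{cases}\nu & \text{if } a_i<16\nu,\\ a_i/4 & \text{if } a_i\ge16\nu.\end{cases}
\]
If $w$ is in pool $i$, the number $N_i$ of members of $S$ in this pool is binomial with parameters $(n_i-1,p)$. Let $\omega_i=-\log\Pb(N_i\ge\nu_i)$. We claim that
\begin{equation}\label{eq:poolbounds}
a_i\omega_i\le8\nu^2,\qquad a_ie^{-\alpha\nu_i}\le16\nu e^{-2\Gamma}.
\end{equation}

Suppose that $a_i<16\nu$. The second bound is then immediate. For the first, choose $\nu$ disjoint blocks in the pool that avoid $w$, each of size at least $n_i/(4\nu)$. Each block meets $S$ with probability at least $1-e^{-a_i/(4\nu)}\ge a_i/(20\nu)$. Hence $a_i\omega_i\le\nu a_i\log(20\nu/a_i)\le20\nu^2/e$.

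Suppose that $a_i\ge16\nu$. Then $\E N_i\ge a_i/2$, and the Chernoff bound gives $\Pb(N_i<\nu_i)\le e^{-a_i/16}\le1/2$. So $a_i\omega_i\le2a_ie^{-a_i/16}\le12$. The second bound holds because $ae^{-\alpha a/4}$ decreases for $a\ge16\nu$. This proves~\eqref{eq:poolbounds}.

A uniform worker belongs to pool $i$ with probability $2a_i/L$. Summing~\eqref{eq:poolbounds} over the pools that are not tiny, and using $m\le\kappa\alpha^2L\log(n)/\Gamma^2$, we obtain
\begin{align*}
\E_w\sum\nolimits_{i\ni w}\omega_i&\le16m\nu^2/L\le256\kappa\log n,\\
\E_w\sum\nolimits_{i\ni w}e^{-\alpha\nu_i}&\le32m\nu e^{-2\Gamma}/L\le64\kappa e^{-G}.
\end{align*}
The last step uses $\xi e^{-\Gamma}\le e^{-G}$ and $\Gamma\ge1$. By Markov's inequality, for large $n$, at least $n/4$ workers belong to no tiny pool and have both sums at most four times these bounds.

Fix such a worker $w$. By Harris' inequality, $N_i\ge\nu_i$ holds for all pools of $w$ with probability at least $n^{-1024\kappa}$. If this occurs and $S\subseteq\Ls$, a union bound gives
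\[
\tau_w\le\sum\nolimits_{i\ni w}(1-\alpha)^{\nu_i}\le256\kappa e^{-G}.
\]
Then $Z\Delta_w\le512\kappa\log n$ by~\eqref{eq:tv}. The total probability is at least $n^{-1024\kappa}/4-e^{-L/6}$. Since $L\ge n^\varepsilon$, this proves Proposition~\ref{prop:mask}.

\section{Proof of Theorem~\ref{thm:syn}}\label{app:syn}
Given $\Ls_t$, the $s$ columns of the syndrome are independent and uniform on the span of $\{\mathbf h_v:v\in\Ls_t\}$. Let $x=\alpha L/m$.

\emph{Lower bound.} Define $\Delta_w$ by~\eqref{eq:Delta}, with the syndrome in place of $\by_t$. Say now that $A$ hides $w$ if $\mathbf h_w$ is in the span of $\{\mathbf h_v:v\in A\}$. An attack on a hidden worker does not change the conditional law of the syndrome, so~\eqref{eq:tv} still holds.

Hiding is preserved when $A$ grows. Moreover, the members $w$ of a set $A$ that are not hidden by $A\setminus\{w\}$ have linearly independent columns, so there are at most $m$ of them. These are the only two facts used in Lemma~\ref{lem:hide}. Hence three quarters of the workers in $\Ls$ have $\Delta_w\le\bar\Delta:=2\alpha e^{1-x/(4e)}$. The proof of Lemma~\ref{lem:change} applies unchanged, and gives $Z\bar\Delta\ge(\beta/4)\log n$ for large $n$.

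\emph{Upper bound.} Place the workers uniformly and independently in $\lfloor m/2\rfloor\ge m/3$ groups. Each group has two checks, in which a member $w$ has coefficients $(1,\theta_w)$. The elements $\theta_w\in\F$ are distinct.

By the Chernoff bound, except with probability $n^{-\beta-1}$, every worker shares its group with at most $24L/m+(\beta+2)\log n$ other unreliable workers. Fix such a design. Since $\alpha\log n\le1$, none of these workers is attacked in a given time-slot with probability at least
\[
\pi_0=\exp\big(-48x-2(\beta+2)\big).
\]

Fix $w$. Let $X_t=1$ if the syndrome of its group is $(\mathbf z,\theta_w\mathbf z)$ for some $\mathbf z\ne\mathbf0$. Let $X_t=-1$ if it is $(\mathbf0,\mathbf z)$ for some $\mathbf z\ne\mathbf0$, and let $X_t=0$ otherwise. We condition on the attacked members of the group.
\begin{itemize}
\item If there are none, or only one and it is not $w$, then $X_t=0$.
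\item If there are two or more, the syndrome is uniform. Then $X_t$ has mean zero, and is nonzero with probability at most $2/n$.
\item If $w$ is the only one, then $X_t\in\{0,1\}$ has mean $1-|\F|^{-s}\ge1/2$.
\end{itemize}
Thus $\E X_t=0$ if $w\notin\Ls$, and $\E X_t\ge\alpha\pi_0/2$ if $w\in\Ls$. In both cases, $\E X_t^2\le\alpha+2/n\le3\alpha$.

Mark $w$ as unreliable if the average of the $X_t$ is at least $\alpha\pi_0/4$. By Bernstein's inequality, this is wrong with probability at most $2\exp(-Z\alpha\pi_0^2/112)$. Taking $Z=\lceil112(\beta+3)\log(n)/(\alpha\pi_0^2)\rceil$ and a union bound over $w$ proves Theorem~\ref{thm:syn}.

\end{document}
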